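# A Short Proof of the Convergence Guarantee for Hybrid Preference Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference elicitation is useful for policy optimization only if few queries suffice to learn an accurate utility function. Zilberstein, Anagnostides, Sollie, Kilic, and Sandholm (2026) combine cutting planes with iterative sieving to learn a linear utility in $d$ dimensions. Their main guarantee is error at most $\epsilon$ after $O(d^2\log^2(1/\epsilon)\log(d\log(1/\epsilon)))+T$ expected comparisons, where $T$ is the cutting plane budget. Its proof imports the theory of conic dimension. We give a short, self-contained proof for the same algorithm that uses none of that theory. It rests on one observation: a candidate that escapes the sieve, and is ranked below some sampled point, would double a certain determinant if it were sampled. The argument also closes a gap, since the imported bound justifies the algorithm's sample size only when $\log d=O(\log(1/\epsilon))$. Our proof covers all $d$ and $\epsilon$.

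## 1 Introduction

A system that acts for people has to learn how they trade off competing objectives. Pairwise comparisons are a convenient way to ask, but each one costs human effort. An elicitation algorithm therefore needs guarantees on both its accuracy and its number of queries.

Zilberstein et al. (2026) give such an algorithm and apply it to heart transplant allocation. It first narrows down the weights with cutting planes. It then *sieves* a finite set of candidates: the user sorts a random sample, and candidates that the sorted order shows to be unnecessary are discarded. The main difficulty in the analysis is to show that a round of sieving discards half of the candidates in expectation.

The existing proof takes this fact from Cohen-Addad et al. (2025), where it is built in four stages.

1. Define the *conic dimension* of a point set.
2. Extract a greedy *basic subsequence* of the sample and establish a cone containment for it.
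3. Compare the sieve with a modified algorithm driven by that subsequence.
4. Pass to approximate versions of these notions and bound the approximate dimension by a separate counting argument.

> We replace these stages with one lemma. Its proof follows the determinant of a single $d\times d$ matrix along the sorted sample.

### 1.1 Our contributions

We prove the full guarantee for the hybrid algorithm: its query complexity, weight approximation, and utility approximation (Corollary 2, Proposition 3, and Corollary 4 of Zilberstein et al.). The algorithm is unchanged. The tools are the rank-one determinant formula and the AM–GM, Jensen, and Cauchy–Schwarz inequalities. No dimension parameter, subsequence, or subset-sum counting is needed.

The simpler argument is also sharper. The algorithm samples about $2k$ points per round, where $k=cd\log(1/\epsilon)$ for a constant $c$. The earlier proof needs $k$ to be at least the approximate conic dimension at tolerance $\eta=\epsilon^2/4$. The bound quoted for this dimension (Zilberstein et al., Appendix B) is the least $K$ with
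$$2^K(\eta/2)^d>(2K+1)^d.$$
For $\eta\le1$, this inequality forces $K>d$ and then $K>d\log_2(d/\eta)$. So for fixed $c$ and $\epsilon$, the bound exceeds $k$ once $d$ is large. Our estimate has no such $\log d$ term.

> The stated query bound holds in every dimension and at every accuracy, for any fixed $c\ge20$.

Separately, we give a short proof of their motivating lower bound for monotone utilities, without using set disjointness.

### 1.2 Related work

Inference from a sorted random sample was developed by Kane et al. (2017) for active classification, and Cohen-Addad et al. (2025) adapted it to linear optimization. These are the closest works to ours, and we keep one idea from each. From Kane et al. we take the observation that a relation among consecutive differences, with coefficients of size at most one, telescopes to a nonnegative combination. They find the relation by a pigeonhole or volume argument, whereas we write it down by a least-squares formula. From Cohen-Addad et al. we take the device of judging a point only by the sampled points that precede it, a relative of the sampling lemma of Gärtner and Welzl (2001).

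The determinant estimate is the *elliptical potential* argument from linear bandits (Abbasi-Yadkori et al., 2011). Its counting form appears, for example, in Gales et al. (2022, Lemma 7), and a similar argument bounds the eluder dimension (Russo and Van Roy, 2013). Our contribution is to connect this potential to the sieve, which to our knowledge has not been done. Every step is proved below.

Other elicitation algorithms have their own guarantees. These include the binary search of Ge et al. (2024), which uses $O(d\log(d/\epsilon))$ queries, and the polyhedral method of Wei et al. (2026). They choose different queries, so their analyses do not apply to the hybrid algorithm, which Zilberstein et al. select for its empirical robustness to noise.

## 2 Utility functions

Throughout, $d\ge2$, logarithms are to base $2$, and $\|\cdot\|$, $\operatorname{dist}$, and $\operatorname{diam}$ are Euclidean. Outcome profiles lie in
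$$\mathbb S^{d-1}_+=\{x\in\mathbb R^d_{\ge0}:\|x\|=1\}.$$

### 2.1 A lower bound for monotone utilities

Zilberstein et al. (Proposition 1) motivate linear utilities by showing that welfare maximization with two monotone utilities takes $2^{\Omega(d)}$ bits of communication. In their model both parties learn the output, so the following statement implies theirs.

**Proposition 1 (Lower bound for monotone utilities).** *Suppose two parties hold coordinate-wise monotone utilities $u_1,u_2:\mathbb R^d_{\ge0}\to\{0,1\}$. No protocol with a finite worst-case communication cost lets both parties output an exact maximizer of $u_1+u_2$ over $\mathbb S^{d-1}_+$ with probability at least $2/3$ on every input.*

The reason is that any point of the sphere can be the unique maximizer. The original reduction additionally shows hardness on a finite set of $\binom d{d/2}$ outcomes, which our argument does not address. Proposition 1 is not used later. All proofs are in Appendix A.

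### 2.2 Linear utilities and normalization

From now on, the user has an unknown weight vector $w^*$ in the simplex $\mathcal W=\{w\in\mathbb R^d_{\ge0}:\|w\|_1=1\}$. The goal is to estimate its direction $u^*=w^*/\|w^*\|$.

Vectors $a,b\in\mathcal W$ have Euclidean norm at least $1/\sqrt d$. Expanding squares therefore gives
$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|^2\ \ge\ \frac1d\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|^2.\tag{1}$$

## 3 Eliciting linear preferences

We describe the two phases and then state the guarantee for their combination. As in the original theorem, responses are noiseless: a query $(x,y)$ returns the sign of $\langle x-y,u^*\rangle$.

### 3.1 The cutting plane phase

The first phase asks at most $T$ queries, chosen by the analytic center cutting plane method. It returns the set $\mathcal W_T\subseteq\mathcal W$ of weights consistent with the answers, together with its analytic center $\bar w_T$. We use only that $w^*$ and $\bar w_T$ both lie in $\mathcal W_T$.

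### 3.2 The sieving phase

A round starts with a set $\mathcal X\subseteq\mathbb S^{d-1}_+$ of $N>2k$ candidates, one of which is the *incumbent*. The sample $\mathcal Y$ contains the incumbent, and it contains each other candidate independently with probability $p=2k/N$.

Mergesort arranges $\mathcal Y$ in decreasing order of utility as $\sigma=(x_1,\dots,x_m)$. Ties follow a listing of $\mathcal X$ fixed before sampling, as in a stable sort. The new incumbent is $y=x_1$. The *envelope* of $\sigma$, oriented for maximization, is
$$\operatorname{env}(\sigma)=\Big\{\sum_{i<m}\beta_i(x_i-x_{i+1}):\beta_i\ge0\Big\}.$$
For a tolerance $\eta>0$, the sieve applies the following rule.

**Rule 1.** Remove each $x\ne y$ with $\operatorname{dist}(y-x,\operatorname{env}(\sigma))<\eta$.

**Lemma 2 (Progress in one round).** *The expected number of candidates that survive Rule 1 is at most*
$$\frac N{2k}\left(1+d\log\Big(1+\frac{8k}{d\eta^2}\Big)\right).$$

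Intuitively, the steps between the sampled points ranked above $x$ define an ellipsoid. If the next step, down to $x$, lies inside it, then $x$ is removed. Otherwise, sampling $x$ would enlarge the ellipsoid's volume by a constant factor, and this cannot happen often. The logarithm depends on $k$ and $d$ only through $k/d$, which is why no $\log d$ term arises.

### 3.3 The hybrid algorithm

For a target accuracy $\epsilon>0$, set
$$L=\max\{1,\log(1/\epsilon)\},\qquad \eta=\epsilon^2/4,\qquad k=cdL,$$
where $c\ge20$ is a constant. Thus $L=\log(1/\epsilon)$ whenever $\epsilon\le1/2$.

Let $\mathcal X_0\subseteq\mathbb S^{d-1}_+$ be any $\epsilon/\sqrt2$-cover with $\log|\mathcal X_0|=O(dL)$. A maximal $\epsilon/\sqrt2$-separated set qualifies. Indeed, the open balls of radius $r=\epsilon/(2\sqrt2)$ around its points are disjoint and lie in a ball of radius $1+r$, so it has at most $(1+1/r)^d\le2^{3dL}$ points.

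**Algorithm 1** (Hybrid elicitation; Zilberstein et al., 2026).

1. Run the cutting plane phase. If $\operatorname{diam}(\mathcal W_T)\le\epsilon/\sqrt d$, return $\widehat u=\bar w_T/\|\bar w_T\|$.
2. Set $\mathcal X=\mathcal X_0$, and choose an incumbent $y\in\mathcal X$ maximizing $\langle y,\bar w_T\rangle$. Remove each $x\ne y$ with $\max_{w\in\mathcal W_T}\langle x-y,w\rangle\le0$.
3. While $|\mathcal X|>2k$:
   - Sample and sort as in Section 3.2, obtaining $\sigma$ and the new incumbent $y$.
   - Set $\mathcal W_\sigma=\{w\in\mathcal W_T:\langle x_i-x_{i+1},w\rangle\ge0\text{ for all }i<m\}$.
   - Apply Rule 1, and also **Rule 2**: remove each $x\ne y$ with $\max_{w\in\mathcal W_\sigma}\langle x-y,w\rangle\le0$.
4. Find the best remaining candidate by a linear search, and return it as $\widehat u$.

With these parameters, Lemma 2 shows that each round halves $\mathcal X$ in expectation. The query bound follows.

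**Corollary 3 (Query complexity of Algorithm 1).** *Algorithm 1 terminates with probability one and asks $O(d^2L^2\log(dL))+T$ queries in expectation. For $\epsilon\le1/2$, this is*
$$O\big(d^2\log^2(1/\epsilon)\log(d\log(1/\epsilon))\big)+T.$$

Accuracy follows as in the original analysis. The cover costs at most $\eta$ in utility. Removals cost at most another $\eta$ in total, because the incumbent never gets worse.

**Proposition 4 (Weight approximation for Algorithm 1).** *The output always satisfies $\|\widehat u-u^*\|\le\epsilon$.*

**Corollary 5 (Utility approximation for Algorithm 1).** *Every $x\in\mathbb S^{d-1}_+$ satisfies $|\langle x,\widehat u\rangle-\langle x,u^*\rangle|\le\epsilon$.*

## 4 Conclusions

We proved the guarantee for hybrid preference elicitation from one determinant estimate. This removes the dependence on conic dimension and justifies the sample size $O(d\log(1/\epsilon))$ in all dimensions. Like the original theorem, the result concerns noiseless answers and a sufficiently large sampling constant. Neither analysis bounds the number of queries under noise, or for the value $c=0.5$ used in the experiments of Zilberstein et al.

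## A Omitted proofs

We take the statements in order, starting with the lower bound.

**Proof of Proposition 1.** For $q\in\mathbb S^{d-1}_+$, let $u_1(x)=1$ exactly when $x\ge q$ coordinate-wise, and let $u_2=0$. The unique maximizer on the sphere is $q$, since $x\ge q$ and $x\ne q$ imply $\|x\|>1$.

Suppose a protocol uses at most $B$ bits, and take $M$ distinct points $q$. By averaging, some setting of all the random coins succeeds on at least $2M/3$ of them. With the coins fixed, the second party's output depends only on the transcript, so $2M/3\le2^{B+1}$. This fails for large $M$. ∎

The next proof is the core of the main guarantee.

**Proof of Lemma 2.** Order all of $\mathcal X$ by decreasing utility with the fixed tie-breaking, so that $\sigma$ is a subsequence. Put
$$z_i=x_i-x_{i+1}\quad(1\le i<m),\qquad V_t=\eta^2I+\sum_{i<t}z_iz_i^\top\quad(1\le t\le m).$$
For $x\in\mathcal X$, let $t$ be the number of points of $\mathcal Y$ strictly before $x$. Call $x$ *settled* if $t\ge1$ and the vector $z=x_t-x$ satisfies $z^\top V_t^{-1}z<1$. Otherwise call $x$ *open*.

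*Settled points are removed.* Let $x$ be settled, and put $v=V_t^{-1}z$ and $\alpha_i=\langle z_i,v\rangle$. Expanding $z=V_tv$ and $v^\top V_tv<1$ gives
$$z=\eta^2v+\sum_{i<t}\alpha_iz_i,\qquad \eta^2\|v\|^2+\sum_{i<t}\alpha_i^2<1.$$
Hence $|\alpha_i|<1$ for all $i<t$, and $\|\eta^2v\|<\eta$. By telescoping,
$$y-x=\sum_{i<t}z_i+z=\sum_{i<t}(1+\alpha_i)z_i+\eta^2v.$$
The last sum lies in $\operatorname{env}(\sigma)$, and $x\ne y$ because $t\ge1$. So Rule 1 removes $x$.

*Few sampled points are open.* Let $b$ be the number of open points in $\mathcal Y$. The rank-one determinant formula gives
$$\det V_{t+1}=(1+z_t^\top V_t^{-1}z_t)\det V_t.$$
The factor is always at least $1$, and it is at least $2$ when $x_{t+1}$ is open. Also $\operatorname{tr}V_m\le d\eta^2+4(m-1)$, since $\|z_i\|\le2$. Applying AM–GM to the eigenvalues of $V_m$ yields
$$2^{b-1}\le\frac{\det V_m}{\eta^{2d}}\le\Big(1+\frac{4(m-1)}{d\eta^2}\Big)^d.\tag{2}$$

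*Few points are open.* Whether $x$ is open depends only on which earlier points are sampled. It is therefore independent of the event $x\in\mathcal Y$, which has probability at least $p$. Using (2), Jensen's inequality, and $\mathbb E[m-1]\le2k$, we get
$$p\sum_{x\in\mathcal X}\Pr[x\text{ is open}]\ \le\ \mathbb E[b]\ \le\ 1+d\log\Big(1+\frac{8k}{d\eta^2}\Big).$$
Only open points survive, so dividing by $p=2k/N$ proves the lemma. ∎

We now substitute the parameters and add up the cost of the rounds.

**Proof of Corollary 3.** Since $\eta^{-2}\le16\cdot2^{4L}$ and $1\le L\le2^L$, every $c\ge20$ satisfies
$$1+d\log\Big(1+\frac{8k}{d\eta^2}\Big)\le1+d\log\big(256c\cdot2^{5L}\big)\le(14+\log c)\,dL\le k.$$
Rule 2 only removes more points. So by Lemma 2, conditional on the past, each round at least halves $|\mathcal X|$ in expectation. By Jensen's inequality, it lowers $\log|\mathcal X|$ by at least $1$ in expectation. This quantity starts at most $\log|\mathcal X_0|$ and stays nonnegative, because the incumbent is kept. Summing over rounds, the expected number of rounds is at most $\log|\mathcal X_0|=O(dL)$. In particular, the algorithm terminates with probability one.

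Mergesort uses at most $m\log m\le m\log k+m^2/k$ queries. Conditional on the past, $m-1$ is binomial with mean at most $2k$, so a round costs $O(k\log k)$ queries in expectation. The first phase costs at most $T$, the final search costs at most $2k$, and removals need no queries. The expected total is at most
$$T+O(dL\cdot k\log k)+2k=O(d^2L^2\log(dL))+T.\qquad∎$$

It remains to prove accuracy.

**Proof of Proposition 4.** If the algorithm stops in step 1, then $\|\bar w_T-w^*\|\le\epsilon/\sqrt d$, and (1) gives the claim.

Otherwise, a point $x$ removed while $y$ is the incumbent satisfies
$$\langle y,u^*\rangle\ge\langle x,u^*\rangle-\eta.$$
For Rule 1, this holds because $u^*$ is a unit vector whose inner product with every element of $\operatorname{env}(\sigma)$ is nonnegative. For step 2 and Rule 2, it holds because $w^*$ lies in $\mathcal W_T$ and in $\mathcal W_\sigma$.

Each incumbent takes part in the next sort or in the final search. Hence $\widehat u$ is at least as good as every incumbent and every remaining candidate. It follows that $\langle\widehat u,u^*\rangle\ge\langle x,u^*\rangle-\eta$ for all $x\in\mathcal X_0$.

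Choose $x\in\mathcal X_0$ with $\|x-u^*\|\le\epsilon/\sqrt2$. Then $\langle x,u^*\rangle=1-\tfrac12\|x-u^*\|^2\ge1-\eta$, and so
$$\|\widehat u-u^*\|^2=2-2\langle\widehat u,u^*\rangle\le4\eta=\epsilon^2.\qquad∎$$

**Proof of Corollary 5.** By Cauchy–Schwarz and Proposition 4, $|\langle x,\widehat u-u^*\rangle|\le\|x\|\,\|\widehat u-u^*\|\le\epsilon$. ∎
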